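# Team Learning of Languages with Testable Hypotheses Has the Hierarchy of Popperian Finite Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An $m$-out-of-$n$ team learns a language from positive data if at least $m$ of its $n$ machines converge to a correct hypothesis. Jain and Sharma showed that teams conjecturing r.e. grammars behave irregularly even on indexed families: two out of three is stronger than one machine, and two out of four is stronger than one out of two. This paper determines the structure to which these examples belong. It is the hierarchy of Popperian finite learning (**PFIN**), in which each machine makes a single guess at a total function.

Call a hypothesis space *testable* if one can decide in the limit whether a given hypothesis includes a member of a given r.e. list of finite sets. The r.e. grammars form such a space. The results are:

(a) If learners may choose a testable hypothesis space, the inclusions among all team and probabilistic criteria are exactly those of **PFIN**. This holds for r.e. languages, computable languages and indexed families alike. Consequently, in this model team inclusion is decidable, every success probability is equivalent to a finite team, and the critical ratios have order type $\varepsilon_0$.

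(b) Each **PFIN** noninclusion is witnessed by an indexed family learnable with ordinary grammars. It persists against learners that output limiting decision procedures and use any oracle that is not high.

(c) Suppose both teams use ordinary grammars and the simulating team has an oracle. Then no oracle suffices, or exactly the high oracles suffice, or every cohesive oracle suffices. It is decidable which case holds.

## 1 Introduction

A small example shows why teams of language learners are hard to compare. For each $e$, take a separate copy of the language $\{0,1\}\times N$. If the r.e. set $W_e$ is finite, take also the sublanguage obtained by cutting off $\{0\}\times N$ after $|W_e|$ elements.

One machine can always conjecture the full language. A second can conjecture a grammar that lengthens the cut part whenever $W_e$ grows. If $W_e$ is infinite, both are right. If $W_e$ is finite, one is right, and a third machine can find out which. So two machines out of three succeed. A single successful machine would give a limit-computable bound on the size of every finite $W_e$, which is impossible.

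Jain and Sharma [12] used constructions of this kind to study two questions. *Aggregation* asks when one machine can replace a team. *Redundancy* asks when a larger team with the same success ratio learns more. For decision procedures they found the simple answers familiar from function learning [15, 16]. For r.e. grammars they showed that the aggregation ratio is $2/3$ and that redundancy can help, even on indexed families. Thus the choice of hypothesis space, which does not matter to a single learner of an indexed family, matters to a team.

Their two separations also occur in finite learning of functions, where no mind change is allowed. The resemblance is not exact: the next critical ratio is $5/8$ for languages and $3/5$ for finite learning [1, 11]. Ambainis [2], having described the whole **PFIN** hierarchy, asked whether his results have analogues for language learning in the limit.

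The present paper gives an exact correspondence. It treats three problems:

(1) Comparing teams and probabilistic machines when each may choose a testable hypothesis space.

(2) Replacing a learner of ordinary grammars by a learner of limiting decision procedures.

(3) Replacing one team of grammar learners by another that has an oracle.

Problems (1) and (2) are solved for all parameters, and both have the same answer as **PFIN**. For Problem (3) we determine which simulations are impossible and which require a high oracle. We do not settle the inclusion problem with ordinary grammars on both sides and no oracle.

Sections 2 and 3 give definitions and related work. Section 4 states the facts about **PFIN** that we use. Section 5 treats Problems (1) and (2), and Section 6 treats Problem (3). The longer proofs are in the Appendix.

## 2 Hypotheses: Grammars, Limiting Programs and Testable Spaces

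Let $N=\{0,1,\ldots\}$. We write $W_i$ for the $i$-th r.e. set, $W_{i,s}$ for its finite part enumerated by stage $s$, and $D_j$ for the finite set with canonical index $j$. The halting problem is $K$, and the jump of $A$ is $A'$. A set $A$ is *high* if $K'\le_T A'$.

A *text* for $L\subseteq N$ is an infinite sequence listing exactly the elements of $L$, possibly with repetitions and pauses [10]. Its initial segment of length $s$ is $T[s]$. The set of numbers in a finite sequence $\sigma$ is $\mathrm{content}(\sigma)$. **INDEX** is the collection of indexed families, that is, of uniformly decidable families of nonempty languages.

**Definition 1**

(a) $i$ is a *grammar* for $L$ if $W_i=L$.

(b) $i$ is a *limiting decision procedure* for $L$ if program $i$, with oracle $K$, computes the characteristic function of $L$.

(c) A *hypothesis space* is a sequence $\mathcal H=H_0,H_1,\ldots$ of subsets of $N$. An *$\mathcal H$-index* for $L$ is an $i$ with $H_i=L$.

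By the Limit Lemma, (b) amounts to a program that may revise each answer finitely often. Learning of such programs was studied by Case, Jain and Sharma [6].

**Definition 2** A set $L$ *triggers* $e$ if $D_j\subseteq L$ for some $j\in W_e$. A space $\mathcal H$ is *testable* if $\{(i,e)\mid H_i\text{ triggers }e\}\le_T K$.

A typical test asks whether a given machine changes its mind on some extension of $\sigma$ by data from $H_i$. Every uniformly r.e. space is testable, including the indexed families and the space of all grammars. Membership is a test, so indices in a testable space translate effectively into limiting decision procedures. The members of a testable space need not be r.e.

## 3 Learning by a team and related work

**Definition 3** A *type* is a pair $[m,n]$ with $1\le m\le n$, or a symbol $\langle p\rangle$ with $0<p\le1$.

(a) A *learner of type $[m,n]$* is a multiset of $n$ machines. It *identifies* $L$ if at least $m$ of them converge to a correct hypothesis on every text for $L$.

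(b) A *learner of type $\langle p\rangle$* is a machine supplied with an infinite sequence of fair coin flips. It *identifies* $L$ if, on each text for $L$, it converges to a correct hypothesis with probability at least $p$.

As usual, machines halt on every input and every coin sequence. A team of type $[m,n]$ yields a learner of type $\langle m/n\rangle$, which selects a uniformly random member in the limit and imitates it.

**Definition 4** Let $X$ be a type. A class of r.e. languages belongs to

(a) $X$-**TxtEx** if some learner of type $X$ identifies all its members with grammars;

(b) $X$-**TxtTestEx** if some such learner does so with indices in some testable space;

(c) $X$-**TxtLimEx** if some such learner does so with limiting decision procedures.

The suffix $[A]$ gives the learner the oracle $A$. The meaning of its hypotheses does not change.

For fixed $X$ these collections increase from (a) to (c). In [12], $[m,n]$-**TxtEx** is written $\mathbf{Team}^m_n\mathbf{TxtEx}$.

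For functions learned in the limit, Pitt [15] and Pitt and Smith [16] showed that teams and probabilistic machines are equivalent, and that only $\lfloor n/m\rfloor$ matters. Jain and Sharma [11] showed that both statements fail for **TxtEx**. In particular, $[2,3]$ cannot simulate $[5,8]$, $[2,4]$ cannot simulate $[4,8]$, and no type $[k,2k]$ simulates $\langle1/2\rangle$. Charikar, Pabbaraju and Tewari [7] characterize identification by lists of guesses when computability is not required.

The closest work on oracles is by Kummer [14]. He showed that overcoming a noninclusion between **PFIN** teams requires the halting problem, whereas one noninclusion for unrestricted finite learning is overcome exactly by the PA degrees. Our lower bounds carry his tree method one jump higher, using nested languages like those of [12].

Our simulations use locking sequences [3, 9] and the known principle that computing in the limit from an object is computing from its jump [4, 5]. The observation that connects these ideas is that the relevant jump of a *hypothesis* is a total $K$-computable function. This makes a language learner Popperian relative to $K$.

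## 4 Previous Results: Popperian finite learning

A **PFIN** machine reads the values of a total computable function and outputs at most one program. Every program it outputs, on any input, must be total. The collections $X$-**PFIN** are defined by requiring $m$ correct machines out of $n$, or a correct program with probability at least $p$.

All trees below are finite and rooted, with the root at the top. We write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$. A *branch* is a path from the root to a leaf. For $u\preceq w$, the *thread* $[u,w]$ is the path from $u$ down to $w$. It *starts* at $u$.

**Definition 5** An *$(a,b)$-cover* of a tree assigns nonnegative weights to its threads so that

(a) the threads containing any given node have total weight at least $a$, and

(b) the threads starting on any given branch have total weight at most $b$.

An *$[m,n]$-cover* is an $(m,n)$-cover with integer weights, viewed as a multiset of threads. A *$\langle p\rangle$-cover* is a $(p,1)$-cover. $\mathrm{Tr}(X)$ is the set of trees that have an $X$-cover.

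Covers are the path decompositions of the labelings in [2, 14]. The two labels of a node are the weight starting there and the weight entering from its parent.

Let $p_S$ be the largest $p$ for which the tree $S$ has a $(p,1)$-cover. Let $\mathcal A$ be the set of all numbers $p_S$.

**Theorem 1** (Kummer [14], Ambainis [2])

*(a) For each tree $S$ there is a class of functions that belongs to $X$-**PFIN** exactly when $S\in\mathrm{Tr}(X)$.*

*(b) For team types, $\mathrm{Tr}(X)\subseteq\mathrm{Tr}(Y)$ implies $X$-**PFIN** $\subseteq Y$-**PFIN**.*

*(c) $\mathcal A$ consists of rationals and is well-ordered by $>$, with order type $\varepsilon_0$.*

*(d) For each $p\in(0,1]$ there is a least $\hat p\in\mathcal A$ with $\hat p\ge p$. For rational $p$ it can be computed from $p$. There are $m,n$ with $m/n=\hat p$ and $\langle p\rangle$-**PFIN** $=[m,n]$-**PFIN**.*

By (a), the two types in (d) have the same trees. Hence, for all types,

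$$X\text{-}\mathbf{PFIN}\subseteq Y\text{-}\mathbf{PFIN}\iff \mathrm{Tr}(X)\subseteq\mathrm{Tr}(Y).\tag{1}$$

For examples we also use the following facts about **PFIN** [8; see 1]. Type $[2,3]$ is stronger than $[1,1]$ and simulates every ratio above $3/5$. Type $[2,4]$ is stronger than $[1,2]$ and simulates $\langle1/2\rangle$.

## 5 Results: Testable hypothesis spaces

The main result is the following.

**Theorem 2** *For all types $X$ and $Y$, the following are equivalent.*

*(a) $X$-**PFIN** $\subseteq Y$-**PFIN**.*

*(b) $X$-**TxtTestEx** $\subseteq Y$-**TxtTestEx**.*

*(c) $X$-**TxtEx** $\subseteq Y$-**TxtLimEx**.*

*(d) $(X$-**TxtEx** $\cap$ **INDEX**$)\subseteq Y$-**TxtLimEx**$[A]$ for some $A$ that is not high.*

*The equivalence remains true if (b) and (c) are restricted to classes of computable languages, or to indexed families.*

It follows from a simulation and a family of examples.

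**Theorem 3** *If $\mathrm{Tr}(X)\subseteq\mathrm{Tr}(Y)$, then $X$-**TxtTestEx** $\subseteq Y$-**TxtTestEx**.*

**Theorem 4** *For every tree $S$ there is an indexed family $\mathcal L_S$ such that, for every type $X$:*

*(a) if $S\in\mathrm{Tr}(X)$, then $\mathcal L_S\in X$-**TxtEx**;*

*(b) if $S\notin\mathrm{Tr}(X)$ and $A$ is not high, then $\mathcal L_S\notin X$-**TxtLimEx**$[A]$.*

PROOF OF THEOREM 2. By (1) and Theorem 3, (a) implies (b). The inclusions after Definition 4 show that (b) implies (c). They also show that each of (b) and (c), restricted or not, implies (d) with $A=\emptyset$. Finally, (d) implies (a) by Theorem 4 and (1). ∎

Theorem 4 transfers every **PFIN** noninclusion to indexed families learned with ordinary grammars. The separations in Theorems 14 and 15 of [12] are two instances.

**Corollary 1** *The following hold for **TxtTestEx**, and also for its restrictions to computable languages and to indexed families.*

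*(a) Inclusion between two team types, or between two rational probabilities, is decidable.*

*(b) Every type $\langle p\rangle$ is equivalent to a team type of ratio $\hat p$.*

*(c) Types $\langle p\rangle$ and $\langle q\rangle$ are equivalent exactly when $\hat p=\hat q$. The distinct probabilistic collections have order type $\varepsilon_0$ under inclusion.*

*(d) Every class learnable with positive probability has a best success probability. It lies in $\mathcal A$ and is the success ratio of a team that learns the class.*

PROOF. Parts (b) and (c), and (a) for probabilities, follow from Theorems 1 and 2. For teams, (a) follows from (1), Theorem 2 and Claim 5 in the Appendix.

For (d), let $p^*$ be the supremum of the achievable probabilities. Since $\mathcal A$ has no infinite increasing sequence, some positive $p<p^*$ has $\mathcal A\cap[p,p^*)=\emptyset$. By (b), a team of ratio $\hat p\ge p^*$ learns the class. So $\hat p=p^*$. ∎

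For example, two out of four machines replace any grammar learner with success probability $1/2$, provided they may choose a testable space. With ordinary grammars no team of ratio $1/2$ can do so [11].

On indexed families, this freedom of choice adds nothing to the classical single-machine criterion.

**Proposition 1** *An indexed family is in $[1,1]$-**TxtTestEx** if and only if it is in $[1,1]$-**TxtEx**.*

## 6 Results: Ordinary grammars and oracles

We now require ordinary grammars on both sides and ask how much noncomputable information a simulation needs.

**Definition 6** A cover $Q$ is *drawn from* a cover $P$ if each thread of $Q$ is contained in a thread of $P$. Write $[m,n]\sqsubseteq[m',n']$ if an $[m',n']$-cover can be drawn from every $[m,n]$-cover of every tree.

A set is *PA over $K$* if it computes a path through every infinite $K$-computable binary tree. Jockusch and Stephan [13] proved that the jump of every cohesive set is PA over $K$, and that some cohesive sets are not high.

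**Theorem 5** *Let $\mathcal O$ be the set of oracles $A$ such that $[m,n]$-**TxtEx** $\subseteq[m',n']$-**TxtEx**$[A]$.*

*(a) If $\lfloor n/m\rfloor>\lfloor n'/m'\rfloor$, then $\mathcal O$ is empty.*

*(b) If $\lfloor n/m\rfloor\le\lfloor n'/m'\rfloor$ and $[m,n]\not\sqsubseteq[m',n']$, then $\mathcal O$ consists exactly of the high sets.*

*(c) If $[m,n]\sqsubseteq[m',n']$, then $\mathcal O$ contains every $A$ whose jump is PA over $K$.*

*It is decidable which case holds. The same statements hold for classes of computable languages.*

Thus a single cohesive oracle permits every simulation between team types that any non-high oracle permits. In case (c) we do not determine $\mathcal O$ exactly.

For ratios of at least $1/2$, the condition again reduces to **PFIN**.

**Theorem 6** *Let $m/n\ge1/2$. Suppose $A$ is not high and $A'$ is PA over $K$. Then*

$$[m,n]\text{-}\mathbf{TxtEx}\subseteq[m',n']\text{-}\mathbf{TxtEx}[A]\iff[m,n]\text{-}\mathbf{PFIN}\subseteq[m',n']\text{-}\mathbf{PFIN}.$$

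*This remains true if the left inclusion is restricted to indexed families.*

The known separations are therefore of two strengths. Aggregating $[2,3]$, or replacing $[2,4]$ by $[1,2]$, requires a high oracle. Replacing $[5,8]$ by $[2,3]$, or any $[k,2k]$ by $[2,4]$, is possible with every cohesive oracle.

## Appendix

### Notation

Fix a learner. Its *quota* $a$ and *budget* $b$ are $m,n$ for type $[m,n]$, and $p,1$ for type $\langle p\rangle$.

A *weighting* is a finitely supported function from hypotheses to the nonnegative rationals. For teams, all weightings are integer valued. Weightings are compared pointwise, and $\|\mu\|=\sum_i\mu(i)$. Let $\mathrm{out}_\sigma(i)$ be the number of members that output $i$ on $\sigma$, or the probability of that output. Then $\mathrm{out}_\sigma$ is a weighting of total $b$.

A pair $(\sigma,\mu)$ is a *lock* for $L$ if $\mathrm{content}(\sigma)\subseteq L$ and $\mathrm{out}_\tau\ge\mu$ for every $\tau\supseteq\sigma$ with $\mathrm{content}(\tau)\subseteq L$. In that case $\|\mu\|\le b$. The pair is then also a lock for every $L'$ with $\mathrm{content}(\sigma)\subseteq L'\subseteq L$. The *trivial lock* consists of the empty sequence and the zero weighting.

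Let $\nu_0,\nu_1,\ldots$ effectively list all weightings, each infinitely often. The *locking procedure* on $L$ starts from a lock $(\sigma,\mu)$. Its step $k$ is as follows.

1. Append $k$ to $\sigma$ if $k\in L$. Otherwise append a pause.
2. If $(\sigma,\nu_k)$ is a lock for $L$, replace $\mu$ by $\max(\mu,\nu_k)$. Otherwise replace $\sigma$ by the first $\tau\supseteq\sigma$ with $\mathrm{content}(\tau)\subseteq L$ and $\mathrm{out}_\tau\not\ge\nu_k$.

After every step, $(\sigma,\mu)$ is a lock for $L$.

**Lemma 1** *If the learner identifies $L$, then the weight that $\mu$ gives to correct hypotheses tends to a limit of at least $a$. This holds for any oracle and any kind of hypothesis.*

PROOF. The sequences $\sigma$ form a text $T$ for $L$. Let $\pi(i)$ be the number of members that converge to $i$ on $T$, or the probability of that event. Then $\liminf_s\mathrm{out}_{T[s]}(i)\ge\pi(i)$, and the correct hypotheses have total $\pi$-weight at least $a$.

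So for each $\epsilon>0$ there is a weighting $\nu$ on correct hypotheses with $\|\nu\|>a-\epsilon$ and $\mathrm{out}_{T[s]}\ge\nu$ for all large $s$. At a sufficiently late step with $\nu_k=\nu$, the second alternative in instruction 2 is impossible. From then on $\mu\ge\nu$. □

Call $\langle j,s\rangle$ a *witness* for $e$ on $L$ if $j\in W_{e,s}$ and $D_j\subseteq L$. Let $J_L(e)$ be $0$ if there is no witness, and one more than the least witness otherwise. We write $\rho\prec f$ if the string $\rho$ is a prefix of the function $f$.

**Lemma 2**

*(a) Each value of $J_L$ is computable in the limit from any text for $L$, uniformly.*

*(b) $L$ is uniformly computable from $J_L$.*

*(c) $\mathcal H$ is testable if and only if the functions $J_{H_i}$ are uniformly $K$-computable.*

*(d) If every prefix of $f$ is a prefix of some $J_L$, then $f=J_{L^*}$ for some $L^*$.*

PROOF. For (a), use at time $s$ the least witness below $s$ on the data seen so far. For (b), note that $x\in L$ exactly when $L$ triggers an index for the list $\{\{x\}\}$. For (c), testability lets $K$ decide both membership and the existence of a witness, and hence find the least witness. The converse is immediate.

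For (d), choose $L_s$ such that $J_{L_s}$ agrees with $f$ below $s$. By (b), the $L_s$ converge pointwise to a set $L^*$. Being a witness depends on finitely many memberships. So, for all large $s$, a given number is a witness for $e$ on $L_s$ exactly when it is one on $L^*$. Since $J_{L_s}(e)=f(e)$ for $s>e$, we get $J_{L^*}(e)=f(e)$. □

Part (a) and the Limit Lemma give the following *limit principle*. The output of a halting computation with oracles $J_L$ and $A'$ can be found in the limit, from any text for $L$, by a machine with oracle $A$.

**Lemma 3** *For a learner without oracle there is a computable map $\rho\mapsto\mu_\rho$ from strings to weightings such that:*

*(a) $\mu_\rho$ is nondecreasing as $\rho$ is extended;*

*(b) $\|\mu_\rho\|\le b$ whenever $\rho\prec J_L$ for some $L$;*

*(c) if $L$ is identified, the weight of the correct hypotheses tends along $J_L$ to at least $a$.*

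PROOF. The locking procedure is uniformly computable from $J_L$. Indeed, $(\sigma,\nu)$ fails to be a lock exactly when $L$ includes a member of the r.e. list
$$\{\mathrm{content}(\tau)\mid\tau\supseteq\sigma,\ \mathrm{out}_\tau\not\ge\nu\}.$$
Run the procedure from the trivial lock for $|\rho|$ computation steps, with $\rho$ in place of $J_L$. Stop early at any query beyond $\rho$. Let $\mu_\rho$ be the current $\mu$, and apply Lemma 1. □

Given a testable space $\mathcal H$, call $i$ *alive* at $\rho$ if $\rho\prec J_{H_i}$. This relation is $K$-decidable. A hypothesis alive at $\rho$ is alive at exactly one extension of $\rho$ by one symbol. It is correct for $L$ exactly when it is alive at all prefixes of $J_L$.

### Proof of Proposition 1

Suppose one machine identifies the indexed family $L_0,L_1,\ldots$ in a testable space. Given $L$ in the family, find the shortest $\rho\prec J_L$ with $\mu_\rho\ne0$. Then find the least $j$ with $\rho\prec J_{L_j}$. By Lemma 3, the unique hypothesis weighted by $\mu_\rho$ is correct for both $L$ and $L_j$. So $L_j=L$, and the limit principle gives a grammar learner. The converse holds because the grammars form a testable space. ∎

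### Proof of Theorem 3

The counting below is a variant of the **PFIN** simulations of [2, 14]. We give it in full because it must run relative to $K$ and must produce only functions of the form $J_L$.

By Theorem 1 we may assume that $Y=[m',n']$ is a team type. Fix a learner of type $X$, its testable space $\mathcal H$, and the map of Lemma 3.

If $X$ is a team type, then $(a,x)$-covers in this proof are integer covers, and $q,r,x$ range over $N$. If $X=\langle p\rangle$, lower $a$ to a positive rational such that $a<p$ and $\mathcal A\cap[a,p)=\emptyset$. In that case $q,r,x$ range over the nonnegative rationals.

In both cases, every tree with an $(a,b)$-cover has a $Y$-cover. Also, for each identified $L$, the correct hypotheses have $\mu_\rho$-weight at least $a$ for all long $\rho\prec J_L$.

For $x\le b$, let $V(x)$ be the least $v\in N$ such that every tree with an $(a,x)$-cover has an integer $(m',v)$-cover. Then $V$ is nondecreasing and $V(b)\le n'$. Moreover, $V(x)=0$ for $x<a$, and $V(x)\ge m'$ for $x\ge a$. Write $y^+=\max(y,0)$.

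**Claim 1** *Suppose $a+r\le b$, $R\in N$ and $V(a+r)\le m'+R$. If $\sum_jq_j\le a$, then*
$$\sum_j\bigl(V(r+q_j)-R\bigr)^+\le m'.$$

PROOF. Discard the zero terms, and assume that some term remains. Choose trees $S_j$ that have an $(a,r+q_j)$-cover but no integer $(m',V(r+q_j)-1)$-cover. Join them under a new root.

In the cover of $S_j$, weight at least $a$ starts at its root. Prolong weight $q_j$ of it to the new root. Give weight $a-\sum_jq_j$ to the thread consisting of the new root alone. This is an $(a,a+r)$-cover of the joined tree, which therefore has an integer $(m',m'+R)$-cover.

In the latter cover, let $m'+c$ threads start at the root, where $c\ge0$. Let $y_j$ of them enter $S_j$. Restriction to $S_j$ gives an $(m',R-c+y_j)$-cover, so $V(r+q_j)-R\le y_j-c$. Sum over $j$ and use $\sum_jy_j\le m'+c$. □

For $r,R$ as in the claim and $q\le a$, let $F_{r,R}(q)$ be the largest value of the displayed sum over finite lists with $\sum_jq_j\le q$. This function is superadditive and bounded by $m'$, so $F_{r,R}(0)=0$. Also $F_{r,R}(q)\ge V(r+q)-R$.

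Both $V$ and $F$ are computable. For teams, $V$ is a finite table. In the probabilistic case, $S$ has an $(a,x)$-cover exactly when $x\ge a/p_S$. Every nonempty subset of $\mathcal A$ has a maximum, so $V$ is a right-continuous step function with finitely many rational breakpoints. In either case, to compute $F$ it suffices to inspect lists of at most $m'$ terms in which each $r+q_j$ is a breakpoint.

**The construction.** The hypotheses of the new team are represented by *tokens*, which travel along paths of strings. Tokens started along a path are numbered $1,2,\ldots$ in order.

At each string $\rho$ we keep a weighting $\lambda\le\mu_\rho$ and a set $B$ of tokens. Let $q$ be the $\lambda$-weight alive at $\rho$, and let $r=b-\|\lambda\|$. Let $R$ be $n'$ minus the number of tokens started at prefixes of $\rho$. We maintain two conditions.

(I) $q\le a$, $|B|\le m'$ and $R\ge0$. If $q=0$, then $B=\emptyset$.

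(II) Either $\lambda=0$ and $R=n'$, or else $\|\lambda\|\ge a$, $V(a+r)\le m'+R$ and $|B|\ge F_{r,R}(q)$.

Both alternatives in (II) imply
$$V(r+q)\le|B|+R.\tag{2}$$

At the empty string, $\lambda=0$ and $B=\emptyset$. The state at each one-symbol extension $\rho y$ is obtained in two steps.

*Move.* Let $q_y$ be the $\lambda$-weight alive at $\rho y$, so that $\sum_yq_y=q$. Distribute all of $B$, by a fixed rule, among the finitely many $y$ with $q_y>0$. Give at least $F_{r,R}(q_y)$ tokens to each. Superadditivity makes this possible, and (I) and (II) are preserved.

*Refill.* Suppose the $\mu_{\rho y}$-weight alive at $\rho y$ is at least $a$. Increase $\lambda$ on alive hypotheses, by a fixed rule and keeping $\lambda\le\mu_{\rho y}$, until its alive weight is exactly $a$. Start new tokens until there are $m'$ tokens at $\rho y$.

To check a refill, let $q,r,B,R$ be the values before it. The new values are $r_1=r+q-a$ and $R_1=R+|B|-m'$. Some hypothesis is alive at $\rho y$, so Lemma 3(b) gives $r_1\ge0$. By (2),
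$$m'\le V(a+r_1)=V(r+q)\le m'+R_1.$$
Hence $R_1\ge0$, and Claim 1 gives $F_{r_1,R_1}(a)\le m'$. So (I) and (II) still hold.

**The new team.** The construction is $K$-computable. Each token travels along an infinite path, and some hypothesis is alive at every prefix of that path. By Lemma 2(d), the path is $J_{L^*}$ for some set $L^*$.

Let $H'_{\langle\rho,k\rangle}$ be this set if token number $k$ is started at $\rho$, and let it be empty otherwise. By Lemma 2(c), $\mathcal H'$ is testable. Member $k$ of the new team uses the limit principle to find the prefix $\rho\prec J_L$ at which token $k$ is started, if there is one. It outputs $\langle\rho,k\rangle$.

Let $L$ be identified by the original learner. A refill takes place at every long prefix of $J_L$, so each such prefix holds $m'$ tokens. At most $n'$ tokens are started along $J_L$, and a token that leaves this path never returns. Hence $m'$ tokens follow $J_L$ forever. The corresponding members converge to $\mathcal H'$-indices for $L$. ∎

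### Proof of Theorem 4

We first describe a construction that is used again for Theorem 5.

Attaching paths below leaves does not affect the existence of covers. So assume that all leaves of $S$ have depth $d$. Write $|v|$ for the depth of $v$, and $v|j$ for its ancestor of depth $j$. Order the children of each node from left to right. Let $\Lambda(v)$ be the set of leaves at or below $v$.

An *instance* is a tuple $\mathbf e=(e_1,\ldots,e_d)$. Put
$$t_0=0,\qquad t_k=t_{k-1}+1+|W_{e_k}|\quad(1\le k\le d),\qquad t_{d+1}=\infty.$$
Let $t_k[s]$ be the nondecreasing approximation obtained from the sets $W_{e_j,s}$. The *height* $h$ of the instance is the largest $k$ with $t_k<\infty$.

The *points* of the instance are codes of triples $(\mathbf e,c,x)$. Here the *colour* $c$ is a leaf, and the *row* $x$ is a natural number. We omit $\mathbf e$ from the notation.

The construction has two parameters.

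- Nonempty sets $C_v$ of colours, with $C_w\subseteq C_v$ for $v\preceq w$. Different nodes of equal depth must have different sets.
- For each instance and $1\le k\le h$, a finite set $E_k$ of points in rows at least $t_k$. Its canonical index must be computable with oracle $K$ from $\mathbf e$ and $k$.

For $|v|=k\le h$, define
$$L_v=\Bigl((C_v\times N)\cup\bigcup_{j<k}\bigl(C_{v|j}\times[0,t_{j+1})\bigr)\Bigr)-(E_1\cup\cdots\cup E_k).$$
These languages are computable. If $k<h$ and $w$ is a child of $v$, then $L_w\subseteq L_v$, and the two agree on all rows less than $t_{k+1}$. Call $L_v$ *final* if $|v|=h$.

Let $x_k$ be the least row that is at least $t_k$ and exceeds all rows used by $E_1\cup\cdots\cup E_k$. Row $x_k$ of $L_v$ has exactly the colours $C_v$. A hypothesis *fits* $v$ if it agrees with $L_v$ on all points of the instance in rows up to $x_k$. For a limiting decision procedure, this includes halting on those points. For both grammars and limiting decision procedures, fitting is r.e. in $K$.

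**Claim 2** *Let $A$ be not high and let $\epsilon>0$. Suppose a learner with oracle $A$ identifies all final languages, with grammars or with limiting decision procedures. Then there are an instance of height $d$ and weightings $\mu_v$ such that:*

*(a) $\|\mu_v\|\le b$, and $\mu_v\le\mu_w$ for $v\preceq w$;*

*(b) the hypotheses that fit $v$ have $\mu_v$-weight greater than $a-\epsilon$;*

*(c) $x_{|v|}$ and all hypotheses in the support of $\mu_v$ are less than $t_{|v|+1}$.*

PROOF. We define rounds $0,\ldots,d$ of a partial $A'$-computation on $\mathbf e$. Round $j$, if it halts, returns a number $g_j$. Call $\mathbf e$ *$k$-good* if $t_k<\infty$ and each round $j<k$ halts with $g_j\le t_{j+1}$. This property is r.e. in $A'$.

Round $k$ is run on $k$-good instances. For each $v$ of depth $k$, it runs the locking procedure on $L_v$. It starts from the lock found for the parent of $v$, or from the trivial lock at the root. It stops when the weight on hypotheses fitting $v$ is seen to exceed $a-\epsilon$. Let $(\sigma_v,\mu_v)$ be the result. The round returns a number $g_k$ greater than $x_k$, all rows occurring in the $\sigma_v$, and all hypotheses weighted by the $\mu_v$.

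The parent's lock is a lock for $L_v$ because $g_{k-1}\le t_k$. By Lemma 1, round $k$ halts on every $k$-good instance of height $k$.

We show by induction on $k$ that every tail $(e_{k+1},\ldots,e_d)$ belongs to some $k$-good instance. This is trivial for $k=0$. Assume it for some $k<d$, and suppose that a tail $(e_{k+2},\ldots,e_d)$ belongs to no $(k+1)$-good instance. Then $A'$ decides whether $W_y$ is finite, as follows.

Search for a $k$-good instance with tail $(y,e_{k+2},\ldots,e_d)$. Run round $k$ on it. In parallel, use $K$ to search for a stage after which $W_y$ does not grow. One of these computations halts, since the height is $k$ if $W_y$ is infinite. If the search halts, then $W_y$ is finite. If the round halts, then $W_y$ is finite exactly when $|W_y|<g_k$, because the instance is not $(k+1)$-good. The oracle $K$ decides this inequality.

Thus $K'\le_T A'$, a contradiction. So a $d$-good instance exists. Round $d$ halts on it, and the resulting weightings satisfy (a)–(c). □

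**Claim 3** *If the learner in Claim 2 has type $X$, then $S\in\mathrm{Tr}(X)$.*

PROOF. A hypothesis $i$ fits at most one node of each depth. By (c), if it fits a node, then it fits the parent. So the nodes that $i$ fits, if any, form a path from the root to a node $w_i$.

For each $u$ on this path, add weight $\mu_u(i)-\mu_{u^-}(i)$ to the thread $[u,w_i]$. Here $u^-$ is the parent of $u$, and $\mu_{u^-}=0$ at the root. Each $v$ on the path receives total weight $\mu_v(i)$ from $i$. By (a) and (b), every node receives weight greater than $a-\epsilon$, and weight at most $b$ starts on any branch.

For a team, take $\epsilon=1/2$ and use integrality. For type $\langle p\rangle$, we get $p_S\ge p-\epsilon$ for every $\epsilon>0$, so $p_S\ge p$. □

**The family.** Take all $E_k$ empty. At the root, let $C_v$ contain all leaves. The leftmost child of $v$ inherits $C_v$, and every other child $w$ receives $\Lambda(w)$. By induction, $\Lambda(v)\subseteq C_v$, and the leftmost colour of $C_v$ is the leftmost leaf of $\Lambda(v)$. So the requirements on colours hold.

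The leftmost child of $v$ has the same language as $v$. Hence every $L_v$ with $|v|\le h$ equals a final language.

For each $\mathbf e$, $v$ and $s$, put the following language into $\mathcal L_S$. Take the expression for $L_v$, with $t_j[s]$ in place of $t_j$. If there is a least $s'>s$ with $t_{|v|}[s']\ne t_{|v|}[s]$, add a *flag*. This is one number, not a point, that codes $(\mathbf e,v,s,s')$. Flags are used in the same way in [12].

Membership is uniformly decidable, and the unflagged members are exactly the final languages. Claim 3 now gives part (b).

**Learning the family.** By Theorem 1 it suffices to prove part (a) for team types. Take an $[m,n]$-cover and prolong each thread to a leaf. Number the threads starting at each node consecutively, after those starting at its proper ancestors. Then the threads starting on any branch have distinct numbers in $\{1,\ldots,n\}$.

For each leaf $\ell$, the set
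$$G_\ell=\bigcup_{j\le d}\bigl(C_{\ell|j}\times[0,t_{j+1})\bigr)$$
is r.e., uniformly in $\mathbf e$, and equals $L_{\ell|h}$.

Member $k$ works as follows. If it has seen a flag, it outputs a fixed grammar for the flagged language. Otherwise it reads $\mathbf e$ from the data. At time $s$, let $v_j$ be the depth-$j$ ancestor of the leftmost colour seen in a row at least $t_j[s]$, if there is one. The member takes the least $j$ such that a thread numbered $k$ starts at $v_j$. It outputs a fixed grammar for $G_\ell$, where $\ell$ is the end of that thread. If there is no such $j$, it outputs $0$.

On a text for a final language $L_v$, the node $v_j$ converges to $v|j$ for each $j\le h$. At least $m$ threads contain $v$. They belong to distinct members, and each of these members converges to a grammar for $L_v$. ∎

### Proof of Theorem 5

**Part (a).** Let $k=\lfloor n/m\rfloor$, and consider the languages that omit fewer than $k$ numbers. For each $j<k$, let $m$ machines conjecture the complement of the $j$ least numbers not yet seen. So this class is in $[m,n]$-**TxtEx**.

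Suppose an $[m',n']$ team with some oracle identifies the class. By Lemma 1, it has a lock for $N$ with weight at least $m'$ on grammars for $N$. Delete a number that does not occur in the locking sequence, and continue the procedure on the smaller language. After $k$ languages we have a lock of total weight at least $km'$. Hence $k\le\lfloor n'/m'\rfloor$.

**High oracles suffice in part (b).** We use Pitt's counting argument, as in [12]. Apply Lemma 3 to an $[m,n]$ team.

For $1\le j\le\lfloor n/m\rfloor$, machine $j$ searches for the shortest $\rho\prec J_L$ with $\|\mu_\rho\|\ge jm$. Using $K'\le_T A'$, it finds a length by which all distinct functions $J_{W_i}$ with $\mu_\rho(i)>0$ have separated. It outputs the least such $i$ that is alive on $J_L$ at this length. All of this is done by the limit principle.

Let $L$ be identified, and take the largest $j$ for which $\rho$ exists. Less than $m$ weight is added after $\rho$, so $\mu_\rho$ weights a correct grammar. Hence machine $j$ succeeds. Take $m'$ copies of each machine, and fill the team with idle members.

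**Part (c).** Apply Lemma 3 to an $[m,n]$ team. Call $\rho$ *active* if the grammars alive at $\rho$ have $\mu_\rho$-weight at least $m$.

A *plan* assigns to each active $\rho$ a list of grammars from the support of $\mu_\rho$, subject to the following condition. For each active $\rho$, the lists at its active prefixes, including $\rho$, have at most $n'$ entries in all, and at least $m'$ of these entries are alive at $\rho$.

Let $Z$ be a finite set of active strings that is closed under active prefixes. It is a forest under the prefix order. For $u\in Z$ and $i$ alive at $u$, take $\mu_u(i)-\mu_{u^-}(i)$ copies of the thread from $u$ to the last node of $Z$ on $J_{W_i}$. Here $u^-$ is the parent in $Z$, and $\mu_{u^-}=0$ at a root. This gives an $[m,n]$-cover of each tree of $Z$.

Draw an $[m',n']$-cover from it. Each new thread $[u,w]$ lies in a thread belonging to some grammar $i$. Then $\mu_u(i)>0$, and $i$ is alive throughout $[u,w]$. Putting $i$ in the list at $u$ satisfies the conditions of a plan on $Z$.

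Each list has a finite, $K$-computable range of choices, and the conditions are $K$-decidable. So the plans are the paths of an infinite $K$-computable tree with a $K$-computable bound on its branching. Since $A'$ is PA over $K$, it computes a plan.

Member $k$ finds in the limit the $k$-th entry of the lists along $J_L$. If $L$ is identified, all long prefixes of $J_L$ are active. There are at most $n'$ entries along $J_L$, so at least $m'$ of them stay alive forever. These are grammars for $L$.

**High oracles are necessary in part (b).** Let $P$ be an $[m,n]$-cover of a tree $S$ from which no $[m',n']$-cover can be drawn. Prolong the leaves, together with the threads containing them, to a common depth $d$. This preserves the property.

Let $\kappa(w)$ be the least depth at which a thread of $P$ containing $w$ starts. Then $\kappa(w)\le|w|$. A thread $[u,w]$ lies in a thread of $P$ exactly when $\kappa(w)\le|u|$.

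Use the construction from the proof of Theorem 4 with $C_v=\Lambda(v)$. The sets $E_k$ will spoil any small grammar that follows a thread not available in $P$.

For a point $z=(c,x)$, put $\mathrm{node}_s(z)=c|j$, where $t_j[s]\le x<t_{j+1}[s]$. As $s$ grows, this node moves only toward the root. Its limit $\mathrm{node}(z)$ has depth at most $h$.

For $1\le k\le d$ and $t\in N$, enumerate a set $E(k,t)$ as follows. For each $i<t$, wait for the first stage $s$ at which $t_k[s]=t$ and $W_{i,s}$ contains a point $z$ of the instance with $\kappa(\mathrm{node}_s(z))=k$. At that stage put the least such $z$ into $E(k,t)$.

The set $E(k,t)$ has at most $t$ points, all in rows at least $t$. For $k\le h$, put $E_k=E(k,t_k)$. The oracle $K$ computes its canonical index. The final languages are
$$L_v=\{z\mid\mathrm{node}(z)\preceq v\}-(E_1\cup\cdots\cup E_h),\qquad|v|=h.$$

For a thread $[u,w]$ of $P$, let $G_{u,w}$ consist of the points $z\notin E_1\cup\cdots\cup E_{|u|}$ for which some stage $s$ satisfies both of the following:

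- $\mathrm{node}_s(z)\preceq w$;
- by the end of stage $s$, the point $z$ has entered none of the sets $E(k,t_k[s])$, $1\le k\le d$.

**Claim 4** *If $v$ lies on $[u,w]$ and $|v|=h$, then $G_{u,w}=L_v$.*

PROOF. Let $z\in L_v$. For large $s$ we have $\mathrm{node}_s(z)\preceq v\preceq w$. For $k\le h$, the set $E(k,t_k[s])$ is eventually $E_k$, which omits $z$. For $k>h$, the number $t_k[s]$ eventually exceeds the row of $z$. So $z\in G_{u,w}$.

Conversely, let stage $s$ put $z$ into $G_{u,w}$. Then $\mathrm{node}(z)\preceq w$ and this node has depth at most $h$, so $\mathrm{node}(z)\preceq v$. Suppose that $z$ enters $E_k$ at stage $s'$, where $|u|<k\le h$.

If $s\ge s'$, then $t_k[s]=t_k$, and the second condition fails at $s$. If $s<s'$, put $w'=\mathrm{node}_{s'}(z)$. Then $w'\preceq w$ and $|w'|\ge\kappa(w')=k>|u|$. So $w'$ lies on $[u,w]$, which gives $\kappa(w')\le|u|$, a contradiction. □

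For $|u|\le h$, a grammar for $G_{u,w}$ can be found in the limit from $\mathbf e$, because $E_1,\ldots,E_{|u|}$ can. In a final language $L_v$, every colour in a row at least $t_j$ belongs to $\Lambda(v|j)$. So the team from the proof of Theorem 4, using the threads of $P$ and the sets $G_{u,w}$, identifies all final languages. They form a class of computable languages in $[m,n]$-**TxtEx**.

Suppose an $[m',n']$ team with a non-high oracle identifies this class with grammars. Claims 2 and 3 give an instance of height $d$ and an $[m',n']$-cover $Q$. By its construction, each thread $[u,w]$ of $Q$ comes from a grammar $i<t_{|u|+1}$ that fits $w$.

Since $Q$ is not drawn from $P$, some such thread has $k=\kappa(w)>|u|$. Then $i<t_k$. As $i$ fits $w$, the set $W_i$ contains a point of $L_w$ in row $x_{|w|}$. This point has limit node $w$, because $t_{|w|}\le x_{|w|}<t_{|w|+1}$. So the wait for $i$ in the definition of $E(k,t_k)$ ends, and $W_i$ meets $E_k$.

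But $k\le|w|$, so $E_k$ is disjoint from $L_w$ and lies in rows less than $x_{|w|}$. This contradicts the fact that $i$ fits $w$.

It remains to decide which case holds.

**Claim 5** *For team types, the relations $X\sqsubseteq Y$ and $\mathrm{Tr}(X)\subseteq\mathrm{Tr}(Y)$ are decidable.*

PROOF. Number the threads of an $[m,n]$-cover as in the proof of Theorem 4. Let $P_k$ be the union of those numbered $k$. The connected components of $P_k$ are threads with pairwise incomparable starts, and every node lies in at least $m$ of $P_1,\ldots,P_n$. Conversely, any sets with these properties describe an $[m,n]$-cover.

A cover $Q$ is drawn from $P$ exactly when each component of each $Q_l$ is contained in some $P_k$. Each of the two relations therefore says that an effectively given monadic second-order sentence holds in all finite trees. This is decidable, by the usual binary coding of trees and the theorem of Thatcher and Wright [17]. □

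All classes used in the lower bounds consist of computable languages, so the theorem holds for these as well. ∎

### Proof of Theorem 6

The left inclusion, even for indexed families, implies the right one by Theorem 2. For the converse, assume $\mathrm{Tr}([m,n])\subseteq\mathrm{Tr}([m',n'])$. By Theorem 5(c), it suffices to draw an $[m',n']$-cover from a given $[m,n]$-cover $P$.

Call a thread of $P$ a *root thread* if it starts at the root. Call a node *remote* if it lies on no root thread. Every thread without remote nodes lies in a root thread. So if no node is remote, any $[m',n']$-cover will do.

Otherwise $n=2m$ and there are exactly $m$ root threads. A remote node lies on every non-root thread of $P$ that starts on a branch through it. Hence the subtree at a remote node is a path contained in a thread of $P$. Also $n'\ge2m'$. Indeed, a star with more than $n'$ leaves has an $[m,2m]$-cover, and in an $[m',n']$-cover of it some leaf receives no thread from the root.

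Let $v$ be the deepest node that lies on all root threads. Each subtree branching off strictly above $v$ is a remote path. Cover each such path with $m'$ copies of itself.

Each child $y$ of $v$ lies on a non-root thread of $P$, and this thread contains every remote leaf at or below $y$. So there is at most one such leaf $w$, and $[y,w]$ lies in a thread of $P$. It therefore suffices to give the subtree at $v$ an $[m',n']$-cover in which exactly $m'$ threads start at $v$, none of them reaching a remote node. These $m'$ threads can then be prolonged to the root.

The subtree has an $[m,n]$-cover by restriction, so it has an $[m',n']$-cover. Remove $v$ from surplus threads, so that exactly $m'$ threads start there. Call these *old* and the others *young*.

Consider a remote leaf $w$ of the subtree, and let $w'$ be the first remote node on its branch. Proceed down the branch. Whenever an old thread continues toward $w$ from a node at which a young thread ends or leaves the branch, exchange their lower parts. This preserves all starts and the number of threads through each node.

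If an old thread still reaches $w'$, then every young thread starting on the branch above $w'$ also reaches $w'$. In this case, end the old threads just above $w'$ and discard the threads starting at or below $w'$. Prolong the young threads through $w'$ to $w$. If there are fewer than $m'$ of them, add copies of $[w',w]$ until there are $m'$.

The number of starts on this branch either does not increase or becomes $2m'\le n'$. Different remote leaves lie under different children of $v$, so these changes do not interfere with each other. The resulting cover is as required. ∎
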